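# Objective Perturbation Needs No Rank Assumption for Differentially Private Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Objective perturbation protects a dataset by adding a random linear term to the training objective and releasing the minimizer. Its optimal guarantees with Gaussian noise have been established only for generalized linear losses. For other smooth losses, existing analyses charge the worst-case curvature in all $p$ directions and lose a factor $\sqrt p$. We show that the privacy cost is governed instead by an *expected curvature*, which is bounded through the Gaussian width of one record's gradients. This gives the exact worst-case Rényi privacy of objective perturbation at every order $\alpha>1$: it is the sum of a Gaussian term and a Poisson term. As a consequence, the mechanism attains the optimal excess risk $\sqrt p/(n\epsilon)$ for all convex losses of constant smoothness, whatever the rank of their Hessians. We also determine its best possible excess risk at every level of smoothness, up to factors of $\log(1/\delta)$.

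## 1 Introduction

Models trained on personal data can reveal the records they were trained on. *Differential privacy (DP)* [Dwork et al., 2006] limits this risk by bounding the effect of any one record on the output distribution. Its basic learning task is *differentially private empirical risk minimization (DP-ERM)*, which is classically solved by perturbing the output, the gradients or the objective.

We study *objective perturbation* [Chaudhuri et al., 2011; Kifer et al., 2012]. It draws one noise vector, solves one convex program, and accommodates constraints and nonsmooth regularizers. Its privacy does not depend on a learning rate or an iteration count, which makes it attractive in practice [Iyengar et al., 2019; Redberg et al., 2023].

However, its theory covers a narrow class of losses. Chaudhuri et al. [2011] treat linear classifiers. Kifer et al. [2012] and Bassily et al. [2019] assume that each loss has a Hessian of rank one. Redberg et al. [2023] explain that the Gaussian analysis in fact relies on a *generalized linear model (GLM)*, where the direction of a record's gradient does not depend on the noise. Recent work on gradient descent over perturbed objectives keeps this assumption [Watkins and Arora, 2026]. For general smooth losses, the available analysis requires both the noise and the regularization to grow with the dimension [Agarwal et al., 2023], and the resulting risk is suboptimal (Table 1). This leaves the following question.

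*How private is objective perturbation for general smooth convex losses, and can it reach the optimal risk for them?*

The privacy loss has two main terms: a log-determinant that measures the curvature of one record, and the inner product of the noise with that record's gradient. Earlier proofs bound them separately, and outside GLMs both can be large.

Our starting point is an idea of Yu et al. [2020]. When a parameter carries Gaussian privacy noise, curvature should be averaged over that noise, and the averaged trace of the Hessian equals the correlation between noise and gradient. They apply this to the utility of gradient perturbation, and argue that objective perturbation cannot benefit in the same way. We apply it to the *privacy* of objective perturbation, where it shows that the two large terms cancel to first order. We make three contributions.

- We determine the worst-case Rényi privacy of Gaussian objective perturbation exactly, in terms of the Lipschitz constant, the smoothness and the Gaussian width of the gradients (Theorems 1 and 2). The formula involves neither rank nor dimension.

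- We derive empirical and population risk bounds for all smooth convex losses (Theorem 3). At constant smoothness, the empirical bounds improve on the worst-case analysis by a factor $\sqrt p$ for convex losses and $p$ for strongly convex losses.

- We prove a matching lower bound for convex losses that holds for every choice of noise level and regularization strength (Theorem 4).

To our knowledge, these are the first optimal-rate guarantees for Gaussian objective perturbation that assume no low-rank structure.

| Analysis | Losses | Convex | $\mu$-strongly convex |
|---|---|---|---|
| Kifer et al. [2012]; Redberg et al. [2023] | regularized GLM | $\frac{\sqrt p+\beta}{n\epsilon}$ | $\frac{p}{\mu n^2\epsilon^2}$ |
| Worst-case curvature (Section 3.1; cf. Agarwal et al. [2023]) | smooth | $\frac{(1+\beta)p}{n\epsilon}$ | $\frac{p^2}{\mu n^2\epsilon^2}$ |
| Upper bound (Theorem 3) | smooth | $\frac{\sqrt p+\sqrt{\beta p}+\beta}{n\epsilon}$ | $\frac{p}{\mu n^2\epsilon^2}$ |
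| Lower bound (Theorem 4) | smooth | $\frac{\sqrt p+\sqrt{\beta p}+\beta}{n\epsilon}$ | – |

**Table 1.** Order of the expected excess empirical risk of Gaussian objective perturbation under $(\epsilon,\delta)$-DP, with $n$ records, $p$ parameters and smoothness $\beta$. The Lipschitz constant and the diameter are 1, all entries are capped at 1, and factors of $\log(1/\delta)$ are dropped. The last column assumes that $n$ is large enough.

## 2 Preliminary

A dataset $S$ of $n$ records defines losses $f_1,\dots,f_n:\mathbb R^p\to\mathbb R$ and the empirical risk $F=\frac1n\sum_i f_i$. Two datasets are neighbors if they differ in one record. The regularizer $r:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is closed, proper, convex and independent of the data. Its domain $\mathcal C$ is the constraint set.

We write $\gamma_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$ and $\Phi$ for the standard normal distribution function. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. The Gaussian width of a nonempty bounded set $U$ is
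$$w(U)=\mathbb E\sup_{u\in U}\langle Z,u\rangle,\qquad Z\sim\mathcal N(0,I).$$
It satisfies $w(aU+a'U')=a\,w(U)+a'\,w(U')$ for $a,a'\ge0$.

**Definition 1 (Loss properties).** A differentiable convex function $f:\mathbb R^p\to\mathbb R$ is an *$(L,\beta,W)$-loss*, where $L,\beta,W>0$, if

- $\|\nabla f(x)\|\le L$ for all $x\in\mathcal C$;
- $\nabla f$ is $\beta$-Lipschitz;
- the set $\nabla f(\mathcal C)=\{\nabla f(x):x\in\mathcal C\}$ has Gaussian width at most $W$.

The last condition is no restriction, since the first implies it with $W=L\sqrt p$.

**Definition 2 (Privacy).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(S)\in E]\le e^\epsilon\Pr[\mathcal M(S')\in E]+\delta$ for all neighbors $S,S'$ and events $E$. For $\alpha>1$, it is $(\alpha,\rho)$-RDP if $\mathrm D_\alpha(\mathcal M(S)\|\mathcal M(S'))\le\rho$ for all neighbors, where
$$\mathrm D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int P^\alpha Q^{1-\alpha}.$$

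An $(\alpha,\rho)$-RDP mechanism is $\big(\rho+\frac{\log(1/\delta)}{\alpha-1},\delta\big)$-DP [Mironov, 2017]. Rényi divergence does not increase under post-processing and is additive over products. It is also jointly quasi-convex and jointly lower semicontinuous under weak convergence [van Erven and Harremoës, 2014].

> **Algorithm 1 (Objective perturbation).**
> 1. Draw $b\sim\mathcal N(0,\sigma^2I_p)$.
> 2. Return $\hat x=\arg\min_x\ \sum_{i=1}^n f_i(x)+r(x)-\langle b,x\rangle$.

We assume throughout that the sum of $r$ and any $n-1$ losses is $\lambda$-strongly convex with $\lambda>0$, and we put
$$\kappa=\beta/\lambda .$$
Utility is measured by $\mathbb E[F(\hat x)]-\min_{\mathcal C}F$.

We will use the following bound on the Wills functional.

**Lemma 1 ([McMullen, 1991; Vitale, 1996]).** *For every nonempty bounded $U\subset\mathbb R^p$,*
$$\mathbb E\exp\Big(\sup_{u\in U}\big(\langle Z,u\rangle-\tfrac12\|u\|^2\big)\Big)\le e^{w(U)}.$$
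*Equivalently, $\int\sup_{u\in U}\gamma_\sigma(z-u)\,dz\le e^{w(U)/\sigma}$ for all $\sigma>0$.*

## 3 Main Results

We first identify the expected curvature that matters for objective perturbation. We then derive the privacy guarantee, and from it the utility guarantee.

### 3.1 Expected Curvature of a Record

Fix two neighboring datasets. Let $G$ be the sum of $r$ and their $n-1$ common losses, and define
$$X(b)=\arg\min_x\ G(x)-\langle b,x\rangle\in\mathcal C .$$
Then $x=X(b)$ if and only if $b\in\partial G(x)$. The map $X$ is the gradient of the convex conjugate $G^*$ and is $(1/\lambda)$-Lipschitz. At almost every $b$, it therefore has a symmetric Jacobian $B(b)$ with $0\preceq B(b)\preceq I/\lambda$.

For a $C^2$ function $\varphi$, let
$$T_\varphi(b)=b+\nabla\varphi(X(b)),\qquad M_\varphi(b)=B(b)^{1/2}\,\nabla^2\varphi(X(b))\,B(b)^{1/2}.$$
The matrix $M_\varphi$ is linear in $\varphi$, and $0\preceq M_f\preceq\kappa I$ for a $C^2$ loss $f$.

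**Lemma 2.** *Suppose $\varphi$ is $C^2$ with bounded Hessian, and $\nabla^2\varphi\succeq-\lambda'I$ for some $0\le\lambda'<\lambda$. Then $T_\varphi$ is a bi-Lipschitz bijection of $\mathbb R^p$, with Jacobian determinant $\det(I+M_\varphi)>0$ almost everywhere. The minimizer of $G+\varphi-\langle z,\cdot\rangle$ is $X(T_\varphi^{-1}(z))$.*

*Proof.* The function $G+\varphi$ is strongly convex. So the minimizer $X_\varphi(z)$ of $G+\varphi-\langle z,\cdot\rangle$ is Lipschitz in $z$, and it is the unique $x$ with $z-\nabla\varphi(x)\in\partial G(x)$.

If $T_\varphi(b)=z$, then $z-\nabla\varphi(X(b))=b\in\partial G(X(b))$. Hence $X(b)=X_\varphi(z)$ and $b=z-\nabla\varphi(X_\varphi(z))$. Conversely, this value of $b$ lies in $\partial G(X_\varphi(z))$, so $X(b)=X_\varphi(z)$ and $T_\varphi(b)=z$. Thus $T_\varphi$ is a Lipschitz map with a Lipschitz inverse.

Its Jacobian is $I+\nabla^2\varphi(X(b))B(b)$, which has the same determinant as $I+M_\varphi\succeq(1-\lambda'/\lambda)I$. ∎

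If the remaining record has a $C^2$ loss $f$, the output of Algorithm 1 is therefore the image under $X$ of a random vector with density
$$q_f(b)=\gamma_\sigma\big(b+\nabla f(X(b))\big)\,\det(I+M_f(b)).\tag{1}$$
The map $X$ is the same for both datasets, so it suffices to compare these densities. Writing $u=\nabla f(X(b))$, we have
$$\log\frac{q_f(b)}{\gamma_\sigma(b)}=\log\det(I+M_f)-\frac{\langle b,u\rangle}{\sigma^2}-\frac{\|u\|^2}{2\sigma^2}.\tag{2}$$

The worst-case analysis bounds the first term by $p\log(1+\kappa)$ and the second by $L\|b\|/\sigma^2\approx L\sqrt p/\sigma$. It therefore needs $\lambda\gtrsim\beta p/\epsilon$ and $\sigma\gtrsim L\sqrt p/\epsilon$, which gives the second row of Table 1. Following Yu et al. [2020], we average over the noise instead.

**Definition 3 (Expected curvature).** The expected curvature of a $C^2$ loss $f$ relative to $G$ is $\nu(f)=\mathbb E[\operatorname{tr}M_f(b)]$, where $b\sim\mathcal N(0,\sigma^2I)$.

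When $G$ is $C^2$ on $\mathbb R^p$, this is the mean of $\operatorname{tr}\big(\nabla^2f\,(\nabla^2G)^{-1}\big)$ at the noisy minimizer $X(b)$.

**Lemma 3.** *Every $C^2$ $(L,\beta,W)$-loss $f$ satisfies*
$$\nu(f)=\frac{\mathbb E\langle b,\nabla f(X(b))\rangle}{\sigma^2}\le\frac W\sigma,\qquad \mathrm{KL}(\gamma_\sigma\|q_f)\le\frac{L^2}{2\sigma^2}+\frac{\kappa\,\nu(f)}2 .$$

*Proof.* The map $b\mapsto\nabla f(X(b))$ is bounded and Lipschitz, and its divergence is $\operatorname{tr}M_f$. Gaussian integration by parts gives the identity. The map takes values in $\nabla f(\mathcal C)$, which gives the bound $W/\sigma$.

By Eq (2) and the identity,
$$\mathrm{KL}(\gamma_\sigma\|q_f)=\frac{\mathbb E\|u\|^2}{2\sigma^2}+\mathbb E\big[\operatorname{tr}M_f-\log\det(I+M_f)\big].$$
Each eigenvalue $y\in[0,\kappa]$ of $M_f$ satisfies $y-\log(1+y)\le y^2/2\le\kappa y/2$. ∎

A record can be curved in all $p$ directions at a particular point, but its curvature averaged over the noise is at most $W/\sigma$.

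**Example 1.** The width is easy to bound.

- We can always take $W=L\sqrt p$. This covers losses with full-rank Hessians, such as the robust location loss $\sqrt{1+\|x-a\|^2}$, for which $L=\beta=1$.
- If $\mathcal C$ is bounded, we can take $W=\beta\,w(\mathcal C)$. This follows from the Sudakov–Fernique inequality, because $\nabla f$ is $\beta$-Lipschitz.
- For a GLM, the gradients of one record lie on a line, so we can take $W=L$.

### 3.2 New Privacy Guarantee

Differential privacy requires control of the tails of the privacy loss as well as its mean. The next theorem extends the cancellation in Lemma 3 to exponential moments.

**Theorem 1.** *For $(L,\beta,W)$-losses and every $\alpha>1$, Algorithm 1 is $(\alpha,\rho_\alpha)$-RDP with*
$$\rho_\alpha=\frac{2\alpha L^2}{\sigma^2}+\frac{W}{\sigma}\cdot\frac{\big((1+\kappa)^\alpha-1\big)\big(1-(1+\kappa)^{1-\alpha}\big)}{(\alpha-1)\kappa}.$$
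*In particular,*
$$\rho_\alpha\le\frac{2\alpha L^2}{\sigma^2}+\frac W\sigma\big((1+\kappa)^\alpha-1\big).\tag{3}$$

The proof bounds the powers of the two Jacobian determinants by the Jacobian determinant of a third map, which a change of variables then removes. Define
$$s=\frac{(1+\kappa)^\alpha-1}{\kappa},\qquad t=\frac{(1+\kappa)^{1-\alpha}-1}{\kappa}.$$
Bernoulli's inequality gives $s\ge\alpha$ and $t\ge1-\alpha$. We also have $-1/\kappa<t<0$ and
$$\kappa(s+t-1)=\big((1+\kappa)^\alpha-1\big)\big(1-(1+\kappa)^{1-\alpha}\big).\tag{4}$$

**Lemma 4.** *If $M,N$ are symmetric matrices with $0\preceq M,N\preceq\kappa I$, then*
$$\det(I+M)^\alpha\det(I+N)^{1-\alpha}\le\det(I+sM+tN).$$

*Proof.* We first show that
$$(1+y)^\alpha(1+z)^{1-\alpha}\le1+sy+tz\qquad\text{for }y,z\in[0,\kappa].\tag{5}$$
The left side is jointly convex, as the perspective of a convex power. It therefore suffices to check the corners of the square. Equality holds at $(0,0)$, $(\kappa,0)$ and $(0,\kappa)$. At $(\kappa,\kappa)$, the right side exceeds the left by $\kappa(s+t-1)\ge0$.

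Put $P=I+M$, $Q=I+N$ and $A=I+sM+tN$. For a unit vector $v$, apply Eq (5) with $y=v^\top Mv$ and $z=v^\top Nv$, and divide by $1+z$. This gives
$$\frac{v^\top Av}{v^\top Qv}\ge\Big(\frac{v^\top Pv}{v^\top Qv}\Big)^\alpha .$$
By homogeneity, this holds for all $v\ne0$. By the Courant–Fischer theorem, the $i$-th eigenvalue of $Q^{-1/2}AQ^{-1/2}$ is at least the $\alpha$-th power of the $i$-th eigenvalue of $Q^{-1/2}PQ^{-1/2}$. Taking the product over $i$ yields $\det A/\det Q\ge(\det P/\det Q)^\alpha$. ∎

*Proof of Theorem 1.* Let $f$ and $g$ be the losses in which the datasets differ, and assume first that both are $C^2$. By post-processing, it suffices to bound $\mathrm D_\alpha(q_f\|q_g)$.

Set $\varphi=sf+tg$. Since $|t|\beta<\lambda$, Lemma 2 applies to $\varphi$. Lemma 4 gives, almost everywhere,
$$\det(I+M_f)^\alpha\det(I+M_g)^{1-\alpha}\le\det(I+M_\varphi).\tag{6}$$

Write $u=\nabla f(X(b))$ and $v=\nabla g(X(b))$, so that $\|u-v\|\le2L$. Completing the square gives
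$$\gamma_\sigma(b+u)^\alpha\gamma_\sigma(b+v)^{1-\alpha}=\exp\Big(\frac{\alpha(\alpha-1)\|u-v\|^2}{2\sigma^2}\Big)\,\gamma_\sigma\big(b+\alpha u+(1-\alpha)v\big).\tag{7}$$
The last argument can be written as
$$b+\alpha u+(1-\alpha)v=T_\varphi(b)-\big[(s-\alpha)u+(t+\alpha-1)v\big].$$
The vector in brackets belongs to the fixed set
$$U=(s-\alpha)\nabla f(\mathcal C)+(t+\alpha-1)\nabla g(\mathcal C).$$
Both coefficients are nonnegative, so $w(U)\le(s+t-1)W$.

Combine Eqs (1), (6) and (7), substitute $z=T_\varphi(b)$, and apply Lemma 1:
$$
\begin{aligned}
\int q_f^\alpha q_g^{1-\alpha}
&\le e^{2\alpha(\alpha-1)L^2/\sigma^2}\int\sup_{y\in U}\gamma_\sigma\big(T_\varphi(b)-y\big)\,\det(I+M_\varphi(b))\,db\\
&=e^{2\alpha(\alpha-1)L^2/\sigma^2}\int\sup_{y\in U}\gamma_\sigma(z-y)\,dz\\
&\le\exp\Big(\frac{2\alpha(\alpha-1)L^2}{\sigma^2}+\frac{(s+t-1)W}\sigma\Big).
\end{aligned}
$$
By Eq (4), this is the claimed bound. Eq (3) follows from $1-(1+\kappa)^{1-\alpha}\le(\alpha-1)\kappa$.

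For general $f$ and $g$, convolve both with a smooth probability density supported in the ball of radius $\eta$ about the origin. This preserves convexity and $\beta$-smoothness, and changes each gradient by at most $\beta\eta$. The new functions are therefore $C^2$ $(L+\beta\eta,\ \beta,\ W+\beta\eta\sqrt p)$-losses. For each $b$, the minimizer moves by at most $\beta\eta/\lambda$. The output laws thus converge weakly as $\eta\to0$, and lower semicontinuity completes the proof. ∎

The first term of $\rho_\alpha$ is the cost of a Gaussian mechanism with sensitivity $2L$. The second is the cost of releasing two Poisson counts, and the next theorem shows that it is incurred in full.

**Theorem 2.** *Fix $n\ge1$, $\alpha>1$ and $L,\beta,W,\lambda,\sigma>0$, and let $r(x)=\frac\lambda2\|x\|^2$. For Algorithm 1, the supremum of $\mathrm D_\alpha(\mathcal M(S)\|\mathcal M(S'))$ over all dimensions and all neighboring datasets of $(L,\beta,W)$-losses equals $\rho_\alpha$.*

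*Proof.* Let $H_a$ be the Huber function with derivative $H_a'(y)=\max\{-a,\min\{a,\beta y\}\}$. For a large integer $k$, put $a=W\sqrt{\pi/2}/k$ and $L_k=\sqrt{L^2-ka^2}$, so that $L_k\to L$. In dimension $2k+1$, let
$$f(x)=L_kx_0+\sum_{j=1}^kH_a(x_j),\qquad g(x)=-L_kx_0+\sum_{j=k+1}^{2k}H_a(x_j),$$
and let all other losses be zero. Each gradient set is a translated cube of width $ka\sqrt{2/\pi}=W$. Hence $f$ and $g$ are $(L,\beta,W)$-losses.

The output coordinates are independent. For $j\ge1$, the event $|\hat x_j|\le a/\beta$ is

- $|b_j|\le a/\kappa$, if the objective has no Huber term in coordinate $j$;
- $|b_j|\le(1+\kappa)a/\kappa$, if it has one.

Count these events separately in the two blocks, and let $m=W/(\sigma\kappa)$. As $k\to\infty$, the joint law of $\lambda\hat x_0$ and the two counts converges weakly to
$$\mathcal N(-L,\sigma^2)\otimes\mathrm{Poi}((1+\kappa)m)\otimes\mathrm{Poi}(m)\quad\text{under }f,$$
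$$\mathcal N(L,\sigma^2)\otimes\mathrm{Poi}(m)\otimes\mathrm{Poi}((1+\kappa)m)\quad\text{under }g.$$
Summing the Poisson series gives
$$(\alpha-1)\,\mathrm D_\alpha\big(\mathrm{Poi}(y)\|\mathrm{Poi}(z)\big)=y^\alpha z^{1-\alpha}-\alpha y-(1-\alpha)z.$$
The divergence between the two limits is therefore
$$\frac{2\alpha L^2}{\sigma^2}+\frac{m}{\alpha-1}\Big((1+\kappa)^\alpha+(1+\kappa)^{1-\alpha}-2-\kappa\Big)=\rho_\alpha .$$
Post-processing and lower semicontinuity show that the supremum is at least $\rho_\alpha$. Theorem 1 gives the reverse inequality. ∎

**Corollary 1.** *Let $0<\epsilon\le1$ and $\ell=\log(1/\delta)\ge1$. Algorithm 1 is $(\epsilon,\delta)$-DP for $(L,\beta,W)$-losses whenever*
$$\sigma\ge\frac{5L\sqrt\ell}{\epsilon},\qquad\lambda\ge\frac{3\beta\ell}\epsilon,\qquad\lambda\sigma\ge\frac{25\beta W\ell}{\epsilon^2}.\tag{8}$$

*Proof.* Take $\alpha=1+2\ell/\epsilon\le3\ell/\epsilon$. Then $\alpha\kappa\le1$, so $(1+\kappa)^\alpha-1\le2\alpha\kappa$. By Eq (3),
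$$\rho_\alpha\le2\alpha\Big(\frac{L^2}{\sigma^2}+\frac{\beta W}{\lambda\sigma}\Big)\le\frac{12\epsilon}{25}.$$
The conversion to $(\epsilon,\delta)$-DP adds $\ell/(\alpha-1)=\epsilon/2$. ∎

Thus, for every smooth convex Lipschitz loss, the noise level can be independent of the dimension and the regularization need only grow as $\sqrt p$.

The same argument applies when a rank bound is available. The required regularization then grows with the square root of the rank, and the range of the Hessian may vary with $x$.

**Proposition 1.** *Suppose the losses are also $C^2$, with Hessians of rank at most $k$. If $\alpha>1$ and $\alpha\kappa\le1/2$, then Algorithm 1 is $\big(\alpha,\ 2\alpha L^2/\sigma^2+\frac52\alpha k\kappa^2\big)$-RDP.*

*Proof.* Use $\varphi=\alpha f+(1-\alpha)g$, to which Lemma 2 applies. The last factor of Eq (7) is now $\gamma_\sigma(T_\varphi(b))$.

Let $e_i$ be the eigenvalues of $(I+M_g)^{-1/2}(M_f-M_g)(I+M_g)^{-1/2}$. They lie in $[-\kappa,\kappa]$. At most $k$ are positive and at most $k$ are negative. We have
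$$\log\frac{\det(I+M_f)^\alpha\det(I+M_g)^{1-\alpha}}{\det(I+M_\varphi)}=\sum_i\log\frac{(1+e_i)^\alpha}{1+\alpha e_i}=\sum_i\int_0^{e_i}\frac{\alpha(\alpha-1)y\,dy}{(1+y)(1+\alpha y)}.$$
A positive $e_i$ contributes at most $\alpha(\alpha-1)\kappa^2/2$. A negative one contributes at most $2\alpha(\alpha-1)\kappa^2$, since the denominator is at least $1/4$. The claim follows from Eq (7) and $\int\gamma_\sigma(T_\varphi(b))\det(I+M_\varphi(b))\,db=1$. ∎

### 3.3 New Utility Guarantee

In this subsection, $\mathcal C$ is compact and convex, with diameter $R>0$ and width $w=w(\mathcal C)\le R\sqrt p$. We keep $0<\epsilon\le1$ and $\ell=\log(1/\delta)\ge1$.

**Theorem 3.** *Suppose all losses are $(L,\beta,W)$-losses.*

*(a) Let $r(x)=\frac\lambda2\|x-\bar x\|^2$ on $\mathcal C$, for a fixed $\bar x\in\mathcal C$, and choose*
$$\sigma=\frac{5\sqrt\ell}\epsilon\max\Big\{L,\ R\sqrt{\beta W/w}\Big\},\qquad\lambda=\max\Big\{\frac{3\beta\ell}\epsilon,\ \frac{25\beta W\ell}{\epsilon^2\sigma}\Big\}.$$
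*Then Algorithm 1 is $(\epsilon,\delta)$-DP and*
$$\mathbb E[F(\hat x)]-\min_{\mathcal C}F\le\frac{5Lw\sqrt\ell+8R\sqrt{\beta Ww\ell}+2\beta R^2\ell}{n\epsilon}.\tag{9}$$
*If the records are i.i.d. and $\lambda$ is increased by $2L\sqrt n/R$, the expected excess population risk is at most the right side of Eq (9) plus $2LR/\sqrt n$.*

*(b) Suppose each loss is $\mu$-strongly convex and $(n-1)\mu\ge\frac{5\beta}\epsilon\max\{\ell,\sqrt{p\ell}\}$. Let $r=0$ on $\mathcal C$ and $\sigma=5L\sqrt\ell/\epsilon$. Then Algorithm 1 is $(\epsilon,\delta)$-DP and*
$$\mathbb E[F(\hat x)]-\min_{\mathcal C}F\le\frac{25L^2p\ell}{2\mu n^2\epsilon^2}.$$

*Proof.* In both parts the parameters satisfy Eq (8), which gives privacy. For (b), we use $\lambda=(n-1)\mu$ and $W=L\sqrt p$.

For (a), fix any $x\in\mathcal C$ that does not depend on $b$. Optimality of $\hat x$ gives $n(F(\hat x)-F(x))\le\lambda R^2/2+\langle b,\hat x-x\rangle$. Hence
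$$n\,\mathbb E[F(\hat x)-F(x)]\le\lambda R^2/2+\sigma w .\tag{10}$$
Our choices satisfy
$$\sigma w\le\frac{5\sqrt\ell}{\epsilon}\big(Lw+R\sqrt{\beta Ww}\big),\qquad\lambda\le\frac{3\beta\ell}\epsilon+\frac{5\sqrt{\beta Ww\ell}}{\epsilon R},$$
and Eq (9) follows.

For the population risk, apply Eq (10) with $x$ equal to a population minimizer. The increase in $\lambda$ preserves Eq (8) and adds $LR/\sqrt n$ to the bound. For fixed $b$, replacing one record moves $\hat x$ by at most $2L/\lambda$, so it changes any loss value by at most $2L^2/\lambda\le LR/\sqrt n$. This uniform stability bounds the expected gap between population and empirical risk by the same amount [Bousquet and Elisseeff, 2002].

For (b), let $x_*$ minimize $F$ on $\mathcal C$. Strong convexity of the perturbed objective gives
$$n\big(F(\hat x)-F(x_*)\big)\le\langle b,\hat x-x_*\rangle-\frac{n\mu}2\|\hat x-x_*\|^2\le\frac{\|b\|^2}{2n\mu}.$$
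Now take expectations, using $\mathbb E\|b\|^2=p\sigma^2$. ∎

**Remark 1.** Substituting $W=L\sqrt p$ and $w\le R\sqrt p$ in Eq (9) gives the third row of Table 1. For $\beta=O(L/R)$ and $p\ge\ell$, the risk is $O(LR\sqrt{p\ell}/(n\epsilon))$. This rate and the rate in (b) match the lower bounds of Bassily et al. [2014] for all private algorithms, up to the dependence on $\delta$. Substituting $W=\beta w$ instead gives the dimension-free bound
$$O\Big(\frac{(L+\beta R)\,w\sqrt\ell+\beta R^2\ell}{n\epsilon}\Big).$$

We next show that the dependence on $\beta$ cannot be removed by better tuning or a better analysis.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $\delta\le c\min\{\epsilon^2,1/n\}$, let $\mathcal C=[-h,h]^p$ with $h=R/(2\sqrt p)$, and let $r(x)=\frac\lambda2\|x\|^2$ on $\mathcal C$. Suppose $\sigma,\lambda>0$ make Algorithm 1 $(\epsilon,\delta)$-DP for all convex, $L$-Lipschitz, $\beta$-smooth losses. Then some dataset of such losses has*
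$$\mathbb E[F(\hat x)]-\min_{\mathcal C}F\ge c\min\Big\{LR,\ \frac{LR\sqrt p+\sqrt{\beta LR^3p}+\beta R^2}{n\epsilon}\Big\}.$$

*Proof.* Let $\Gamma=\lambda R^2+\sigma R\sqrt p$. We first bound the risk from below in terms of $\Gamma$, and then show that privacy forces $\Gamma$ to be large. We take $c\le1/8$, and decrease it further as needed.

*Step 1: the risk.* Let every loss be $-\frac an\sum_jx_j$, where $a=\min\{nL/\sqrt p,\ \lambda h/2+\sigma\}$. The excess risk is $\frac an\sum_j(h-\hat x_j)$, and $\hat x_j$ is the projection of $(a+b_j)/\lambda$ onto $[-h,h]$. If $b_j\le-\sigma$, then $\hat x_j\le h/2$. So the expected excess risk is at least
$$\frac{\Phi(-1)\,aph}{2n}\gtrsim\min\{LR,\ \Gamma/n\}.$$
If $\sigma\ge nL/\sqrt p$, then $\Gamma/n\ge LR$ and we are done. Assume from now on that $\sigma<nL/\sqrt p$.

*Step 2: the noise.* Compare the dataset of zero losses with the neighbor in which one loss is $-Lx_1$. The event $\hat x_1\le0$ has probabilities $1/2$ and $\Phi(-L/\sigma)$, respectively. Since $\delta\le\epsilon/4$, privacy gives
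$$\Phi(-L/\sigma)\ge e^{-\epsilon}\big(\tfrac12-\delta\big)\ge\max\big\{\tfrac1{4e},\ \tfrac12-\epsilon\big\}.$$
The first bound gives $L/\sigma\le2$. The second then gives $\Phi'(2)L/\sigma\le\epsilon$. Thus $\sigma\gtrsim L/\epsilon$ and $\Gamma\gtrsim LR\sqrt p/\epsilon$. This proves the theorem when $\beta R\le4L$.

*Step 3: the regularization.* Assume $\beta R>4L$. We claim that
$$\lambda\gtrsim\frac\beta\epsilon,\qquad\lambda\sigma\gtrsim\frac{\beta L\sqrt p}{\epsilon^2}.\tag{11}$$
The claim finishes the proof, because $\Gamma\ge\lambda R^2$ and $\Gamma\ge2(\lambda\sigma R^3\sqrt p)^{1/2}$.

Compare the zero dataset with the neighbor in which one loss is $\sum_jH_a(x_j)$, now with $a=L/\sqrt p$. Put $y=a/\sigma$ and $z=y/\kappa$. Steps 1 and 2 give $1/n\le y\le2$. Since $a/\beta<h$, the indicators of $|\hat x_j|\le a/\beta$ are i.i.d. under each dataset, with respective means
$$\pi_0=2\Phi(z)-1,\qquad\pi_1=2\Phi(z+y)-1 .$$

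If $z\ge1$, then $\lambda\ge\beta\sigma\sqrt p/L$, and Eq (11) follows from $\sigma\gtrsim L/\epsilon$.

Suppose $z<1$. Then $\pi_0\le z$, $\pi_1\le z+y$ and $\pi_1-\pi_0\ge c_1y$, where $c_1=2\Phi'(3)$. Privacy of a single indicator gives
$$c_1y\le(e^\epsilon-1)\pi_0+\delta\le2\epsilon z+\delta.$$
For $c\le c_1/2$, we have $\delta\le c_1y/2$. Hence $\kappa=y/z\le4\epsilon/c_1$, which is the first part of Eq (11).

For the second part, let $P$ and $Q$ be the two probability mass functions of the vector of indicators. At any point where $P\ge Q$,
$$(\sqrt P-\sqrt Q)^2\le2(P-e^\epsilon Q)_++2(e^{\epsilon/2}-1)^2Q\le2(P-e^\epsilon Q)_++\epsilon^2Q .$$
The symmetric bound holds where $Q>P$. Summing and using privacy gives
$$\sum(\sqrt P-\sqrt Q)^2\le4\delta+\epsilon^2\le\tfrac32\epsilon^2.$$
Since $P$ and $Q$ are product measures,
$$e^{-2\epsilon^2}\le1-\tfrac34\epsilon^2\le\sum\sqrt{PQ}\le\exp\Big(-\frac p2\big(\sqrt{\pi_1}-\sqrt{\pi_0}\big)^2\Big).$$
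Using $\kappa\lesssim1$, we conclude that
$$4\epsilon^2\ge p\big(\sqrt{\pi_1}-\sqrt{\pi_0}\big)^2\ge\frac{p(\pi_1-\pi_0)^2}{4\pi_1}\ge\frac{c_1^2\,p\,y\,\kappa}{4(1+\kappa)}\gtrsim\frac{\beta L\sqrt p}{\lambda\sigma}.$$
This is the second part of Eq (11). ∎

**Remark 2.** In the regime of Step 3, the proof shows that all three conditions in Eq (8), with $W=L\sqrt p$, are necessary up to constants and factors of $\ell$. In particular, the dimension-independent calibration used for GLMs is not private for general smooth losses in high dimension.

### 3.4 Discussion

*Other mechanisms.* Gradient perturbation [Bassily et al., 2014] and the regularized exponential mechanism [Gopi et al., 2022] attain the optimal risk without smoothness. Up to factors of $\ell$, Theorems 3 and 4 show that objective perturbation matches them when $\beta=O(L/R)$. For larger $\beta$, it is worse by a factor of order $\sqrt{\beta R/L}+\beta R/(L\sqrt p)$, until its risk reaches the trivial level $LR$.

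*Approximate minimizers.* The device of Iyengar et al. [2019] carries over. Suppose a solver always returns a point $\tilde x$ within distance $\tau$ of $\hat x$, and we release $\tilde x+\mathcal N(0,\zeta^2I)$. Conditionally on $\hat x$, the release is a mixture of Gaussians whose means lie within $\tau$ of $\hat x$. Quasi-convexity and adaptive composition [Mironov, 2017] then give $(\alpha,\rho_\alpha+2\alpha\tau^2/\zeta^2)$-RDP.

*Origins of the tools.* Changing variables between noise and minimizer is the method of Chaudhuri et al. [2011] and Kifer et al. [2012]. The pairing of the trace with the linear term in Eq (2) is classical in the study of nonlinear shifts of Gaussian measures [Ramer, 1974; Üstünel and Zakai, 2000]. Abernethy et al. [2014] use noise-averaged Hessians to analyze perturbed leaders in online learning. The width of a gradient set is the complexity measure of Eldan [2018], and Eq (10) follows Talwar et al. [2014]. The new step is Lemma 4, which reduces the Rényi divergence to a Wills functional and loses nothing in the worst case.

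## 4 Numerical Comparison

We evaluate the bounds for general losses with $L=\beta=1$, $W=\sqrt p$, $\epsilon=1$ and $\delta=10^{-6}$. The numbers come from the formulas, and no models were trained.

Take $\alpha=29$, $\sigma=15$ and $\lambda=8\sqrt p$. For $p\ge10^4$, the two terms of Eq (3) are at most $0.258$ and $0.246$. The conversion to $(\epsilon,\delta)$-DP adds at most $0.494$, so the total is below 1.

The worst-case analysis pays $p\log(1+\kappa)$ for the determinant and about $2\sqrt p/\sigma$ for the linear term. Table 2 favors it by granting the whole privacy budget to each of these terms.

| $p$ | $\sigma$, worst-case analysis | $\sigma$, Theorem 1 | $\lambda$, worst-case analysis | $\lambda$, Theorem 1 |
|---|---|---|---|---|
| $10^4$ | $\approx200$ | 15 | $\approx10^4$ | 800 |
| $10^6$ | $\approx2{,}000$ | 15 | $\approx10^6$ | 8,000 |
| $10^8$ | $\approx20{,}000$ | 15 | $\approx10^8$ | 80,000 |

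**Table 2.** Noise and regularization for $(1,10^{-6})$-DP with general smooth convex losses.

## 5 Conclusion

Averaging a record's curvature over the privacy noise removes the rank and GLM assumptions from objective perturbation. The resulting Rényi guarantee is exact in the worst case over dimensions and losses of a given gradient width. It determines the mechanism's best excess risk for smooth convex losses, up to factors of $\log(1/\delta)$. We leave open whether the Gaussian–Poisson pair of Theorem 2 also gives the exact $(\epsilon,\delta)$ curve.
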